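# Saturation of Regularized Regression in Reproducing Kernel Banach Spaces and under Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of kernel ridge regression stops improving once the regression function is twice as smooth as the hypothesis space. We ask how far a Banach norm can move this barrier. Suppose that the dual space is $p$-uniformly convex, that the unit ball has exact covering exponent $s<2$, and that the noise is bounded with variance bounded below. For every nonzero regression function, the squared error is then at least of order $m^{-2p/(2p+s)}$ with high probability. This holds simultaneously for all regularization parameters $\lambda\ge Cm^{-q/s}$, where $q$ is the power in the penalty. The bound is attained for each $p$. An almost isometric, uniformly convex renorming adapted to the input distribution removes the saturation of a Hilbert space with this covering exponent. In contrast, no penalty chosen independently of the distribution can remove it, whether convex or not. For strictly positive kernels with exact exponent $s$, every such penalty has worst-case squared error at least of order $m^{-4/(4+s)}$ over problems with atomic inputs and an eigenfunction as target. Gradient descent has an almost parametric rate on these problems.

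## 1. Introduction

Reproducing kernel Banach spaces (RKBSs) were introduced in [2] to give learning algorithms a wider choice of geometry than Hilbert spaces allow. A basic question is what this choice does to learning rates.

Let $X$ be a compact metric space, and let $z=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $X\times[-M,M]$ with marginal $\rho_X$ and regression function $f_\rho$. For an RKBS $\mathcal B$, a power $q\ge1$ and $\lambda>0$, consider

$$f_z\in\arg\min_{f\in\mathcal B}\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda q\|f\|_{\mathcal B}^q\Big).\tag{1}$$

Sheng and Ye [1] bounded the error of (1) in terms of the uniform convexity of $\mathcal B$, a covering exponent $s$ and a $K$-functional. Further upper bounds appear in [3–5]. For $f_\rho\ne0$ the $K$-functional cannot decay faster than $\lambda$, so it does not register any smoothness beyond $f_\rho\in\mathcal B$. This leaves open how fast the scheme itself can learn.

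For a reproducing kernel Hilbert space the answer is known. Let $L_K$ be the integral operator of the kernel on $L^2(\rho_X)$, with eigenvalues of order $l^{-2/s}$. If $f_\rho$ lies in the range of $L_K^{\tau/2}$ with $\tau>1$, the minimax squared error is of order $m^{-2\tau/(2\tau+s)}$. Gradient descent with early stopping attains it for every such $\tau$ [7]. Ridge regression attains it for $\tau\le2$ [6], and Li, Zhang and Lin [8] proved that it improves no further. Their theorem, the closest earlier result, is the statistical form of Tikhonov saturation [9]. Its proof uses the explicit linear formula for $f_z$.

In inverse problems, improved upper bounds are known under smoothness assumptions on the Banach space [10] and for Besov penalties [11, 12]. Kur and Rakhlin [13] gave lower bounds for least squares that hold at every target, but for a fixed ball with $s<2$ these are only of parametric order. Families of penalties have been shown to be suboptimal in sparse regression [14], in proportional asymptotics [15] and in stochastic optimization [16]. Gradient descent is compared with the ridge penalty in [17].

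We prove a sharp saturation theorem for the nonlinear scheme (1). The barrier is set by the uniform convexity of the *dual* space. We also prove that the barrier of ridge regression applies to every penalized least squares method when the input distribution is unknown.

Section 2 states the results. Section 3 proves a robustness inequality dual to that of [1], and Section 4 turns it into a lower bound on the error. Section 5 derives the learning rates, and Section 6 treats arbitrary penalties.

We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $\|\cdot\|_\rho$ for that of $L^2(\rho_X)$. We put $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$, with norm $\|\cdot\|_m$, where a function is identified with its values at the $x_i$. The noise is $\xi_i=y_i-f_\rho(x_i)$. The letters $c,C$ denote positive constants independent of $m$ and $\lambda$, and $A\sim B$ means $cB\le A\le CB$.

## 2. Notions and Results

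### 2.1. The Spaces and Their Duals

We use only the following properties of an RKBS. It is a reflexive Banach space $\mathcal B$ of continuous functions on $X$, with $\|f\|_\infty\le k\|f\|_{\mathcal B}$. Evaluation at $x$ is denoted by $K(\cdot,x)\in\mathcal B^*$, the dual norm by $\|\cdot\|_*$, and the unit ball by $\mathcal B_1$. Problem (1) has a minimizer, and our statements concern all of its minimizers.

For $2\le p<\infty$, the dual $\mathcal B^*$ is *$p$-uniformly convex* if, for some $c_p>0$,

$$\Big\|\frac{\varphi+\psi}2\Big\|_*\le1-c_p\|\varphi-\psi\|_*^p\qquad\text{whenever }\|\varphi\|_*=\|\psi\|_*=1.\tag{2}$$

Equivalently, $\mathcal B$ is uniformly smooth of power type $p/(p-1)$ [19].

### 2.2. The Covering Exponent

Throughout, $0<s<2$. The capacity assumption of [1] is

$$\log\mathcal N(\mathcal B_1,\eta,\|\cdot\|_\infty)\le c_s\eta^{-s},\qquad\eta>0,\tag{3}$$

where $\mathcal N$ is the covering number. For a probability measure $\nu$, we say that $(\mathcal B,\nu)$ has *exact exponent $s$* if (3) holds and, for some $c_s'>0$,

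$$\log\mathcal N(\mathcal B_1,\eta,\|\cdot\|_\nu)\ge c_s'\eta^{-s}\qquad\text{for all small }\eta.\tag{4}$$

If the Hilbert space $\mathcal H_K$ of a Mercer kernel satisfies (3), then for every $\rho_X$

$$\#\{\text{eigenvalues of }L_K\text{ that are at least }t^2\}\le Ct^{-s}.\tag{5}$$

Indeed, $N$ such eigenvalues place an $N$-dimensional $L^2$ ball of radius $t$ inside the unit ball. Covering it requires at least $2^N$ balls of radius $t/2$.

**Example 1.** (a) Let $X=[0,1]$ carry Lebesgue measure, and let $(e_l)_{l\ge1}$ be the real trigonometric orthonormal system. For $b>1$, $2\le p<\infty$ and $r=p/(p-1)$, put

$$\Big\|\sum_la_le_l\Big\|_{\mathcal B}=\Big(\sum_ll^b|a_l|^r\Big)^{1/r}.\tag{6}$$

Up to a constant factor, this is the space $\mathcal B_K^{(p)}$ of [1, Example 1]. It is 2-uniformly convex, and its dual, a weighted $\ell_p$, is $p$-uniformly convex. Its exact exponent is given by

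$$\frac1s=\frac{b+1}r-\frac12.\tag{7}$$

To see (4), note that $\mathcal B_1$ contains the cube $|a_l|\le N^{-(b+1)/r}$, $l\le N$. This cube has $e^{cN}$ vertices at mutual $L^2$ distance at least $cN^{-1/s}$. For (3), factor the embedding into $C(X)$ through the periodic Sobolev space $W_2^\gamma$ with $1/2<\gamma<b/r$. The two factors have entropy numbers $O(n^{\gamma-1/s})$ [20] and $O(n^{-\gamma})$ [21].

(b) Let $\nu$ have a density bounded below on $[0,1]^d$. For $1<t<\infty$ and an integer $\alpha>d/\min(t,2)$, the Sobolev space $W_t^\alpha$ has exact exponent $d/\alpha$ [21]. With its usual norm, (2) holds for $p=\max(2,t/(t-1))$. Matérn kernels on the cube are strictly positive. Their Hilbert spaces are the spaces $W_2^\alpha$ with real $\alpha>d/2$, again of exact exponent $d/\alpha$.

### 2.3. Main Results

**Theorem 2.** *Let $\mathcal B^*$ be $p$-uniformly convex, and let $(\mathcal B,\rho_X)$ have exact exponent $s$. Assume that $\|f_\rho\|_\rho>0$ and $\operatorname{Var}(y\mid x)\ge\sigma^2>0$ almost everywhere. There are $c,C>0$ such that, for all large $m$, with confidence $1-\exp(-cm^{s/(2p+s)})$,*

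$$\|f_z-f_\rho\|_\rho^2\ge c\,m^{-2p/(2p+s)}\qquad\text{simultaneously for all }\lambda\ge Cm^{-q/s}.\tag{8}$$

**Theorem 3.** *Take $q=2$ in (1).*

*(i) In Example 1(a), let $\rho_X$ be Lebesgue measure, let $f_\rho$ be a nonzero trigonometric polynomial, and let $\lambda=m^{-p/(2p+s)}$. Then $\|f_z-f_\rho\|_\rho^2=O_P(m^{-2p/(2p+s)})$.*

*(ii) Let $\mathcal H_K$ satisfy (3). Fix $\rho_X$, $p\in(2,\infty]$ and $\vartheta>0$. There is a 2-uniformly convex norm on $\mathcal H_K$ with*
$$\|f\|_K\le\|f\|_{\mathcal B}\le(1+\vartheta)\|f\|_K,$$
*whose dual is $p$-uniformly convex if $p<\infty$, and which has the following property. Suppose that $2\le\tau<p$ and that $f_\rho$ is a nonzero element of the range of $L_K^{\tau/2}$. For each $\delta\in(0,1)$ there are $C$ and $\lambda=\lambda_m$ such that, for all large $m$, with confidence $1-\delta$,*
$$\|f_z-f_\rho\|_\rho^2\le Cm^{-2\tau/(2\tau+s)}.$$

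The norm in (ii) depends on $\rho_X$. The next theorem shows that it has to. For each $m$, let $\Omega_m$ be any map from the real functions on $X$ to $[0,\infty]$ that is not identically $\infty$. Consider

$$f_z\in\arg\min_f\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\lambda\Omega_m(f)\Big).\tag{9}$$

This includes (1), least squares over any class, and model selection with a data-independent penalty.

Let $K$ be a Mercer kernel with $0<k_0\le K(x,x')\le k_1$ on $X\times X$. Denote by $\mathcal P_K$ the set of distributions for which

- $\rho_X$ is purely atomic;
- $0<f_\rho\le k_1$, and $f_\rho$ is an eigenfunction of $L_K$ with eigenvalue at least $k_0$;
- $y=f_\rho(x)\pm1$ with equal probabilities.

**Theorem 4.** *Let $K$ be as above, and suppose that $(\mathcal H_K,\nu)$ has exact exponent $s$ for some $\nu$. There is $c>0$ such that the following holds for every sequence $(\Omega_m)$.*

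*(i) There are distributions $\rho=\rho_m\in\mathcal P_K$ under which, with probability tending to one, every minimizer of (9), for every $\lambda>0$, satisfies*

$$\|f_z-f_\rho\|_\rho^2\ge c\,m^{-4/(4+s)}.\tag{10}$$

*(ii) For every positive sequence $a_m\to0$, there is a single $\rho\in\mathcal P_K$ for which the same conclusion holds along a subsequence of sample sizes, with $a_m$ in place of $c$.*

We add some remarks.

(i) Theorem 2 says that (1) cannot beat the rate belonging to functions $p$ times as smooth as those of $\mathcal B$. By Theorem 3(i), this limit is exact for the spaces of Example 1(a). The index $p$ in the notation $\mathcal B_K^{(p)}$ of [1] is thus their order of saturation.

(ii) The norms in Theorem 3(ii) have the same convexity power and, up to constants, the same covering bounds and $K$-functionals. Under the assumptions of Theorem 2, their best rate exponents nevertheless fill the interval $(4/(4+s),1]$, the exponent being understood as a supremum. So these three quantities do not determine the learning rate. For $p=\infty$ there is no saturation.

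(iii) For Hilbert spaces, (8) has the exponent of [8]. It bounds the realized error and allows $\lambda$ to depend on the sample in any way within the stated range. That range contains all parameters for which [1, Theorem 4] gives convergence. We make no claim for smaller $\lambda$, where (1) may come close to interpolation.

(iv) By (5), the class $\mathcal P_K$ satisfies the usual eigenvalue bound. It also satisfies the source condition of every order, with uniform constants. By [7], for every $\epsilon>0$, suitably stopped gradient descent has squared error $O_P(m^{-1+\epsilon})$ on this class, and ridge regression has squared error $O_P(m^{-4/(4+s)})$. Hence ridge regression is rate optimal on $\mathcal P_K$ among all schemes (9), and all of them are polynomially slower than gradient descent.

(v) Theorem 4 requires atoms. For nonatomic $\rho_X$, take the output of any algorithm and alter it at the sample points so that it interpolates. If $\Omega_m$ vanishes on all functions obtained this way, a minimizer of (9) agrees with that output almost everywhere.

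(vi) Improving rates by shrinking blocks of coefficients is an established idea; see [11, 12]. Theorem 3 uses it to show that the lower bounds, which are our main contribution, are sharp.

## 3. Robustness of the Residual

Theorem 5 of [1] uses the convexity of $\mathcal B$ to control the solution. We use the convexity of $\mathcal B^*$ to control the residual. Fix $x_1,\dots,x_m$. For a nonzero minimizer $f$ of (1) with outputs $y$, put

$$\varphi=\frac1m\sum_i(y_i-f(x_i))K(\cdot,x_i),\qquad\mu=\|\varphi\|_*,\qquad R=\|f\|_{\mathcal B}.$$

For any function $f$, let $d_f=\min(|f-f_\rho|,2M)$.

**Theorem 5.** *Assume (2). Let $f,f'$ be nonzero minimizers for outputs $y,y'\in[-M,M]^m$ and possibly different parameters $\lambda,\lambda'$. Then*

$$\|\varphi-\varphi'\|_*\le|\mu-\mu'|+\bigg(\frac{\mu^{p-1}}{2c_pR'}\Big[|\mu-\mu'||R-R'|+\frac{2M}m\sum_{i:\,y_i\ne y_i'}\big(d_f(x_i)+d_{f'}(x_i)\big)\Big]\bigg)^{1/p}.\tag{11}$$

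*Moreover,*

$$\mu R\le\langle\xi,f_\rho\rangle_m+3M\|d_f\|_m,\qquad\frac1m\sum_i|f(x_i)-f_\rho(x_i)|\le3\|d_f\|_m.\tag{12}$$

*Proof.* The optimality condition says that $2\varphi/\lambda$ is a subgradient of $\|\cdot\|_{\mathcal B}^q/q$ at $f$. Hence $\mu>0$ and $\varphi(f)=\mu R$.

Put $t=\|\varphi/\mu-\varphi'/\mu'\|_*$. Evaluate the midpoint of these two unit functionals at $f/R$ and use (2). This gives $\varphi'(f)\le\mu'R(1-2c_pt^p)$. In the same way, $\varphi(f')\le\mu R'(1-2c_pt^p)$. Therefore

$$(\varphi-\varphi')(f-f')\ge(\mu-\mu')(R-R')+2c_p\mu R't^p.$$

With $\Delta_i=f(x_i)-f'(x_i)$, the left side equals $\frac1m\sum_i(y_i-y_i'-\Delta_i)\Delta_i$. A summand can be positive only if $y_i\ne y_i'$ and $|\Delta_i|<2M$. In that case it is at most $2M|\Delta_i|\le2M(d_f(x_i)+d_{f'}(x_i))$. Since $\|\varphi-\varphi'\|_*\le|\mu-\mu'|+\mu t$, we obtain (11).

Next let $u_i=f(x_i)-f_\rho(x_i)$. Then

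$$\mu R=\varphi(f)=\langle\xi,f_\rho\rangle_m+\frac1m\sum_iu_i\big(\xi_i-f_\rho(x_i)-u_i\big).$$

Each summand is at most $|u_i|(3M-|u_i|)\le3Md_f(x_i)$, which proves the first part of (12).

Comparison with the zero function gives $\|y-f\|_m\le M$, so $\|u\|_m\le3M$. The second part follows from $|u_i|\le d_f(x_i)(1+|u_i|/(2M))$ and the Cauchy–Schwarz inequality. ∎

To apply (11), we need two output vectors for which the sum in it is small. They are supplied by a version of Marton's coupling inequality [18]. We include the proof.

**Lemma 6.** *Let $P=P_1\otimes\dots\otimes P_m$ be a probability measure on $[-M,M]^m$, and let $P(A),P(A')\ge e^{-u}$. Let $\alpha:A\cup A'\to[0,\infty)^m$ be measurable, with $\sum_i\alpha_i^2\le1$. Then there are $y\in A$ and $y'\in A'$ with*
$$\sum_{i:\,y_i\ne y_i'}\big(\alpha_i(y)+\alpha_i(y')\big)\le6\sqrt u.$$

*Proof.* We construct $Y$ with law $P(\cdot\mid A)$ and $Y'$ with law $P(\cdot\mid A')$, one coordinate at a time. Let $a_i$ and $a_i'$ be the $P_i$-densities of the required conditional laws of $Y_i$ given $Y_{<i}$ and of $Y_i'$ given $Y'_{<i}$. Draw $(Y_i,Y_i')$ from their maximal coupling.

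Given the past and $Y_i$, the event $Y_i\ne Y_i'$ has probability $(1-a_i'/a_i)_+(Y_i)$. Given $Y_{\le i}$, the later coordinates of $Y$ are independent of $Y'_{\le i}$. So Jensen's inequality gives

$$\mathbb E\big[\operatorname{Prob}(Y_i\ne Y_i'\mid Y)^2\big]\le\mathbb E\int\frac{(a_i-a_i')_+^2}{a_i}\,dP_i\le4\,\mathbb E\int\big(\sqrt{a_i}-\sqrt{a_i'}\big)_+^2\,dP_i.$$

Add the symmetric inequality. Then use $(\sqrt a-\sqrt{a'})^2\le2(\sqrt a-1)^2+2(\sqrt{a'}-1)^2$, the bound $\int(\sqrt a-1)^2\le\int a\log a$ for densities, and the chain rule for relative entropy. We get

$$\sum_i\mathbb E\big[\operatorname{Prob}(Y_i\ne Y_i'\mid Y)^2+\operatorname{Prob}(Y_i\ne Y_i'\mid Y')^2\big]\le8\log\frac1{P(A)P(A')}\le16u.$$

By the Cauchy–Schwarz inequality, the sum in the statement, evaluated at $(Y,Y')$, has expectation at most $\sqrt{32u}$. ∎

## 4. Sample Error

The following theorem bounds the error of a solution from below in terms of its norm.

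**Theorem 7.** *Under the assumptions of Theorem 2, fix $R_*>0$. There are $c_1,c>0$ such that the following holds for all large $m$. Let $R_*\le R_0\le(c_1m)^{1/s}$ and*
$$\varepsilon=(R_0^s/m)^{p/(2p+s)}.$$
*With confidence $1-\exp(-cm\varepsilon^2)$, every minimizer $f$ of (1), for any $\lambda>0$, with $R_0/2<\|f\|_{\mathcal B}<2R_0$ satisfies $\|f-f_\rho\|_\rho\ge c\varepsilon$.*

The proof uses three lemmas. Call a finite set $T$ an *$(\eta,D)$-packing for $\nu$* if its distinct elements satisfy
$$\|h-h'\|_\nu\ge\eta,\qquad\|h-h'\|_\infty\le D\eta.$$

**Lemma 8.** *Let $(\mathcal B,\nu)$ have exact exponent $s$. There are $c,D$ such that, for all large $J$, the ball $\mathcal B_1$ contains a $(cJ^{-1/s},D)$-packing for $\nu$ with $\lceil e^J\rceil$ elements.*

*Proof.* Choose $\eta$ with $c_s'\eta^{-s}=2J$. By (4), $\mathcal B_1$ contains at least $e^{2J}$ points that are $\eta$-separated in $L^2(\nu)$. By (3), it is covered by at most $e^J$ uniform balls of radius $D\eta/2$ if $D$ is large. One of these balls contains at least $e^J$ of the points. ∎

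**Lemma 9.** *Assume $\operatorname{Var}(y\mid x)\ge\sigma^2$. There is $c_0=c_0(D,M,\sigma)\in(0,1)$ with the following property. Let $T$ be an $(\eta,D)$-packing for $\rho_X$ with $\lceil e^J\rceil$ elements, where $1\le J\le c_0m$, and let $h_0\in T$. With probability at least $1-e^{-c_0m}$, the inputs satisfy*

$$\|h-h'\|_m\ge\eta/2\qquad\text{for all distinct }h,h'\in T.\tag{13}$$

*Conditionally on almost all such inputs, with probability at least $1-e^{-c_0J}$,*

$$\max_{h\in T}|\langle\xi,h-h_0\rangle_m|\ge c_0\eta\sqrt{J/m}.\tag{14}$$

*If the noise is conditionally symmetric, the absolute value may be omitted.*

*Proof.* By Hoeffding's inequality, (13) fails for a given pair with probability at most $e^{-m/D^4}$. A union bound proves the first assertion.

We use Talagrand's minoration [22, Section 5.3]. If $N$ vectors $t\in\mathbb R^m$ are $a$-separated in the Euclidean norm and have coordinates bounded by $b$, then, for independent random signs $\epsilon_i$,
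$$\mathbb E\max_t\sum_i\epsilon_it_i\ge c\min\big(a\sqrt{\log N},\,a^2/b\big).$$
With $a=\eta\sqrt m/2$ and $b=D\eta$, this gives $\mathbb E\max_h\langle\epsilon,h-h_0\rangle_m\ge c\eta\sqrt{J/m}$.

Let $\xi'$ be a conditionally independent copy of $\xi$. Since $|\xi_i-\xi_i'|\le2M$, we have $\mathbb E|\xi_i-\xi_i'|\ge\sigma^2/M$. Jensen's inequality and the contraction principle yield

$$\mathbb E\max_h\langle\xi,h-h_0\rangle_m+\mathbb E\max_h\langle-\xi,h-h_0\rangle_m\ge\mathbb E\max_h\langle\xi-\xi',h-h_0\rangle_m\ge c\eta\sqrt{J/m}.$$

So the maximum in (14) has mean at least $c\eta\sqrt{J/m}$. For symmetric noise the same is true without the absolute value. Changing one output changes either maximum by at most $2MD\eta/m$. The bounded differences inequality completes the proof. ∎

**Lemma 10.** *Let $\mathcal U$ be a set of measurable functions with $\|u\|_\infty\le L$ and $\|u\|_\rho\le\delta$. Suppose that $\log\mathcal N(\mathcal U,\eta,\|\cdot\|_\infty)\le A\eta^{-s}$ for all $\eta>0$, where $A\ge1$. Then*
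$$\mathbb E\sup_{u\in\mathcal U}\big|\|u\|_m^2-\|u\|_\rho^2\big|\le C_{L,s}\big(\delta\sqrt{A/m}+A/m\big).$$

*Proof.* Add $0$ to $\mathcal U$. Let $\Gamma$ be the left side and $V=\sup_u\|u\|_m^2$, so that $\mathbb EV\le\delta^2+\Gamma$. We have $\|u^2-v^2\|_m\le2\sqrt V\|u-v\|_\infty$. Symmetrization and Dudley's bound give

$$\Gamma\le C\,\mathbb E\sqrt{V/m}\int_0^{2L}\sqrt{1+A\eta^{-s}}\,d\eta\le C\sqrt{(\delta^2+\Gamma)A/m}.$$

Solving for $\Gamma$ proves the lemma. ∎

*Proof of Theorem 7.* Put $J=m\varepsilon^2$. Then

$$\varepsilon^{1/p}/R_0=J^{-1/s},\qquad R_0^s/m=\varepsilon^{2+s/p},\qquad J\ge cm^{s/(2p+s)}.\tag{15}$$

Let $T$ be the packing of Lemma 8, with $\eta=cJ^{-1/s}$, and fix $h_0\in T$. For small $c_1$ we have $J\le c_0m$, so Lemma 9 applies.

*Step 1: the error at the sample points.* Fix inputs satisfying (13), and let $P$ be the conditional law of $y$. For $\theta\in(0,1)$, let $G$ be the set of $y$ for which some $\lambda$ gives a minimizer with

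$$R_0/2<\|f\|_{\mathcal B}<2R_0,\qquad\|d_f\|_m<\theta\varepsilon.\tag{16}$$

We claim that $P(G)\le e^{-cJ}$ if $\theta$ is a sufficiently small constant. In this step the constants $C$ do not depend on $\theta$, $c_1$ or $R_0$.

The vector $(f(x_i))_i$ is the unique minimizer of a finite-dimensional, strongly convex problem, and $\|f\|_{\mathcal B}$ is its quotient norm. Both are continuous in $(\lambda,y)$. For each $y\in G$ we may therefore take the first rational $\lambda$, in a fixed enumeration, for which (16) holds. This makes $\varphi$, $\mu$, $R$ and $d_f(x_i)$ measurable functions of $y$.

Let $G'$ be the part of $G$ on which (14) holds and $\langle\xi,f_\rho\rangle_m\le\varepsilon$. Lemma 9 and Hoeffding's inequality give $P(G\setminus G')\le2e^{-cJ}$. Hoeffding's inequality also gives a constant $\gamma\in(0,1)$ such that

$$P\big(\langle\xi,h\rangle_m>c_0\eta\varepsilon/2\big)\le e^{-2\gamma J}\qquad\text{for each }h\in\pm(T-h_0).\tag{17}$$

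Suppose, for a contradiction, that $P(G')\ge e^{-\gamma J}$.

By (12), $\mu\le C\varepsilon/R_0$ on $G'$. Divide this range into $m$ equal intervals. We obtain a set $G''\subset G'$ with $P(G'')\ge e^{-\gamma J}/m$ on which $\mu$ varies by at most $C\varepsilon/(mR_0)$.

By (14) and the pigeonhole principle, there is $h\in\pm(T-h_0)$ such that
$$A=G''\cap\{\langle\xi,h\rangle_m\ge c_0\eta\varepsilon\}$$
has probability at least $P(G'')/(2|T|)$. A similar combination of pigeonholing and concentration is used for upper bounds in [23]. For the same $h$, put
$$A'=G''\cap\{\langle\xi,h\rangle_m\le c_0\eta\varepsilon/2\}.$$
Since $J/\log m\to\infty$, it follows from this and (17) that $P(A),P(A')\ge e^{-3J}$ for large $m$.

Apply Lemma 6 with $\alpha_i=d_f(x_i)/(\theta\varepsilon\sqrt m)$. It gives $y\in A$ and $y'\in A'$, with minimizers $f$ and $f'$, such that
$$\frac1m\sum_{i:\,y_i\ne y_i'}\big(d_f(x_i)+d_{f'}(x_i)\big)\le11\theta\varepsilon^2.$$
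For large $m$ we have $1/m\le\theta\varepsilon$. So (11) and (15) yield

$$\|\varphi-\varphi'\|_*\le\frac{C\varepsilon}{mR_0}+C\Big(\frac{\varepsilon^{p-1}}{R_0^p}\Big[\frac\varepsilon m+\theta\varepsilon^2\Big]\Big)^{1/p}\le C\theta^{1/p}\varepsilon\eta.$$

Now $\|h\|_{\mathcal B}\le2$ and $\|h\|_\infty\le D\eta$. Using the second part of (12), we find

$$\frac{c_0\eta\varepsilon}2\le\langle y-y',h\rangle_m=(\varphi-\varphi')(h)+\langle f-f',h\rangle_m\le\big(C\theta^{1/p}+6D\theta\big)\eta\varepsilon.$$

This is false for small $\theta$, which proves the claim. We fix such a $\theta$.

*Step 2: passage to $L^2(\rho_X)$.* For $\theta'>0$, let
$$\mathcal U=\{d_f:\|f\|_{\mathcal B}\le2R_0,\ \|d_f\|_\rho\le\theta'\varepsilon\},\qquad V=\sup_{u\in\mathcal U}\|u\|_m^2,$$
with $V=0$ if $\mathcal U$ is empty. Lemma 10 applies with $L=2M$ and $A=CR_0^s$. With (15), it gives
$$\mathbb EV\le C(\theta'^2+\varepsilon^{s/p})\varepsilon^2.$$
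Choose $\theta'$ and $c_1$ so small that $\mathbb EV\le\theta^2\varepsilon^2/2$.

The variable $S=mV/(4M^2)$ is a supremum of sums of $[0,1]$-valued functions of the $x_i$. It is therefore self-bounding, and [24, Theorem 6.12] gives
$$\operatorname{Prob}(S\ge\mathbb ES+t)\le\exp\big(-t^2/(2\mathbb ES+t)\big).$$
Thus $V<\theta^2\varepsilon^2$ with probability at least $1-e^{-cJ}$.

Outside the exceptional events, a minimizer in the given range of norms has $\|d_f\|_m\ge\theta\varepsilon$ by Step 1. Hence $d_f\notin\mathcal U$, and so $\|f-f_\rho\|_\rho\ge\|d_f\|_\rho>\theta'\varepsilon$. ∎

## 5. Learning Rates

*Proof of Theorem 2.* Put $R_*=\|f_\rho\|_\rho/(2k)$. If $\|f_z\|_{\mathcal B}\le R_*$, then $\|f_z-f_\rho\|_\rho\ge\|f_\rho\|_\rho/2$, and (8) holds.

Comparison with the zero function gives $\|f_z\|_{\mathcal B}^q\le qM^2/\lambda$. So $\|f_z\|_{\mathcal B}\le(c_1m)^{1/s}$ whenever $\lambda\ge Cm^{-q/s}$ with $C$ large. Apply Theorem 7 to the $O(\log m)$ values $R_0=2^jR_*\le(c_1m)^{1/s}$, $j\ge0$. For each of them $\varepsilon^2\ge cm^{-2p/(2p+s)}$. A union bound gives (8). ∎

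For Theorem 3 we need one more lemma. Let $\Omega=\frac12\|\cdot\|_{\mathcal B}^2$. For $g\in\mathcal B$ and a subgradient $\psi\in\partial\Omega(g)$, write
$$\mathcal D(h)=\Omega(g+h)-\Omega(g)-\psi(h).$$
If $\mathcal B$ is 2-uniformly convex, then $\mathcal D(h)\ge c\|h\|_{\mathcal B}^2$; see [1, (14)].

**Lemma 11.** *Let $\mathcal B$ be 2-uniformly convex and satisfy (3), and take $q=2$. Let $\varepsilon,\lambda,g,\psi$ depend on $m$, with $m\varepsilon^2\to\infty$ and $\lambda/\varepsilon^2\to\infty$. Fix $L>0$. Outside an event of probability $o(1)$, the conditions*

$$\|g-f_\rho\|_m\le L\varepsilon,\qquad\lambda|\psi(h)|\le L\varepsilon\|h\|_\rho,\qquad2\langle\xi,h\rangle_m\le L\varepsilon\|h\|_\rho+L\varepsilon^2+\frac\lambda2\mathcal D(h)\tag{18}$$

*for all $h\in\mathcal B$ imply $\|f_z-g\|_\rho\le C_L\varepsilon$.*

*Proof.* Apply Lemma 10 to $\{h\in\mathcal B_1:\|h\|_\rho\le\varepsilon\}$. Its bound is $o(\varepsilon^2)$. By Markov's inequality and rescaling, with probability tending to one,
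$$\|h\|_m^2\ge\tfrac12\big(\|h\|_\rho^2-\varepsilon^2\big)\qquad\text{for all }h\in\mathcal B_1.$$
For such $h$, the objective at $g+h$ minus the objective at $g$ is

$$\|h\|_m^2+2\langle g-f_\rho-\xi,h\rangle_m+\lambda\psi(h)+\lambda\mathcal D(h)\ \ge\ \tfrac18\|h\|_\rho^2+c\lambda\|h\|_{\mathcal B}^2-C_L\varepsilon^2.$$

For large $m$ this is positive when $\|h\|_{\mathcal B}=1$. By convexity, $f_z-g\in\mathcal B_1$. The inequality at $h=f_z-g$ gives the assertion. ∎

*Proof of Theorem 3(i).* Take $g=f_\rho$, $\varepsilon=\lambda$ and $N=\lceil m\varepsilon^2\rceil$. Let $h_l$ be the coefficients of $h$, and write $\Omega=\frac12Q^{2/r}$ with $Q(h)=\sum_ll^b|h_l|^r$.

The gradient $\psi$ of $\Omega$ at $g$ involves finitely many coefficients, so $|\psi(h)|\le C\|h\|_\rho$. For large $m$, the coefficients of $g$ vanish beyond $N$. The convexity of $t\mapsto t^{2/r}$ and the fact that $Q(g)>0$ then give
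$$\mathcal D(h)\ge c\sum_{l>N}l^b|h_l|^r.$$

Put $\zeta_l=\langle\xi,e_l\rangle_m$. By Young's inequality,

$$2\langle\xi,h\rangle_m\le2\Big(\sum_{l\le N}\zeta_l^2\Big)^{1/2}\|h\|_\rho+\frac\lambda2\mathcal D(h)+C\sum_{l>N}|\zeta_l|^p(\lambda l^b)^{1-p}.$$

We have $\mathbb E|\zeta_l|^p\le Cm^{-p/2}$. So the first sum has mean $O(\varepsilon^2)$. The last sum has mean at most

$$Cm^{-p/2}\varepsilon^{1-p}N^{1-b(p-1)}\sim\varepsilon N^{-p/s}\sim\varepsilon^2,$$

because (7) gives $p/s=b(p-1)+p/2-1$. By Markov's inequality, (18) holds with probability arbitrarily close to one when $L$ is large. Lemma 11 applies. ∎

*Proof of Theorem 3(ii).* For $j\ge0$, let $H_j\subset\mathcal H_K$ be spanned by the eigenfunctions of $L_K$ with eigenvalues in $(k^24^{-j-1},k^24^{-j}]$. Let $f_j$ be the orthogonal projection of $f$ onto $H_j$. Then $\|f_j\|_\rho\sim2^{-j}\|f_j\|_K$, and $\dim H_j\le C2^{js}$ by (5). Functions orthogonal to every $H_j$ vanish on the support of $\rho_X$.

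Let $r=p/(p-1)\in[1,2)$, with $r=1$ for $p=\infty$, and define

$$Q(f)=\sum_{j\ge0}\frac{\|f_j\|_K^r}{j+1},\qquad\|f\|_{\mathcal B}^2=\|f\|_K^2+\vartheta Q(f)^{2/r}.\tag{19}$$

Hölder's inequality gives $Q(f)^{2/r}\le2\|f\|_K^2$, which proves the stated equivalence of norms. The first term of (19) makes the norm 2-uniformly convex. If $p<\infty$, then $\mathcal B^*$ is a quotient of $\mathcal H_K\oplus_2\ell_p(\mathcal H_K)$, so it is $p$-uniformly convex [19, Section 1.e].

Put $\varepsilon=m^{-\tau/(2\tau+s)}$, and choose an integer $n$ with $2^{-n\tau}\sim\varepsilon$. Then $2^{ns}\sim m\varepsilon^2$. Let $g=\sum_{j\le n}(f_\rho)_j$. The source condition gives
$$\|g_j\|_K\le C2^{-j(\tau-1)},\qquad\|g-f_\rho\|_\rho\le C\varepsilon.$$
In particular $\|g-f_\rho\|_m=O_P(\varepsilon)$. Since $\tau<p$, the number $\beta=1-(\tau-1)(r-1)$ is positive. For a constant $\Lambda\ge1$ to be chosen, put
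$$a=2^{-n(\tau-1)}\sim2^n\varepsilon,\qquad\lambda=\Lambda n2^{-n\beta}\varepsilon.$$
Then $\lambda a^r\sim\Lambda n\varepsilon^2$, and so $\lambda/\varepsilon^2\to\infty$.

Let $\psi$ be the subgradient obtained by differentiating (19) block by block, taking zero on blocks where $g_j=0$. For large $m$, $Q(g)$ is bounded above and below. Hence

$$|\psi(h)|\le C\sum_{j\le n}\Big(2^{j(2-\tau)}+\frac{2^{j\beta}}{j+1}\Big)\|h\|_\rho\le C\frac{2^{n\beta}}n\|h\|_\rho.$$

This gives the second condition of (18) for $L\ge C\Lambda$. With $t_j=\|h_j\|_K/a$, convexity gives, as in part (i),

$$\lambda\mathcal D(h)\ge c\Lambda n\varepsilon^2\sum_{j>n}\frac{t_j^r}{j+1}.\tag{20}$$

Let $\zeta_j=\sup\{\langle\xi,h\rangle_m:h\in H_j,\ \|h\|_\rho\le1\}$. Expansion in an orthonormal basis gives
$$\mathbb E\zeta_j^2\le M^2\dim H_j/m\le C\varepsilon^22^{(j-n)s}.$$
So the blocks $j\le n$ contribute at most $O_P(\varepsilon)\|h\|_\rho$ to $\langle\xi,h\rangle_m$. Since $s<2$, the variable
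$$Y=\varepsilon^{-1}\sum_{j>n}(j-n+1)2^{n-j}\zeta_j$$
has bounded mean. We have $t_j\le1+t_j^r$ and $j+1\le(n+1)(j-n+1)$. So the blocks $j>n$ contribute at most

$$C\varepsilon\sum_{j>n}2^{n-j}\zeta_jt_j\le CY\varepsilon^2\Big(1+n\sum_{j>n}\frac{t_j^r}{j+1}\Big).$$

By (20) and Markov's inequality, we can choose first $\Lambda$ and then $L$ so that (18) holds with probability at least $1-\delta/2$. Lemma 11 completes the proof. ∎

## 6. Arbitrary Penalties

Let $K$ be as in Theorem 4. To a nonzero positive atomic measure $\pi$ of mass $|\pi|\le1$, associate

$$f_\pi=\int K(\cdot,x)\,d\pi(x),\qquad Z_\pi=\int\frac{d\pi}{f_\pi},\qquad d\rho_X=\frac{d\pi}{Z_\pi f_\pi}.\tag{21}$$

Then $L_Kf_\pi=f_\pi/Z_\pi$ and $1/Z_\pi\ge k_0$. With $y=f_\pi(x)\pm1$, this defines a distribution $\rho^\pi\in\mathcal P_K$. The density of $\rho_X$ with respect to $\pi/|\pi|$ lies in $[k_0/k_1,k_1/k_0]$.

Thus every $f_\pi$ is an eigenfunction for a suitable input distribution. We shall take a large family of such functions and choose as target the one near which the penalty is largest.

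**Proposition 12.** *Let $\pi_0$ be a finitely supported positive measure, possibly zero, and let $0<w\le1-|\pi_0|$. There are $c>0$ and $\delta_m\to0$ with the following property. For all large $m$ and every $\Omega_m$, there is a finitely supported positive measure $\pi_1$, with $w/3\le|\pi_1|\le w$, such that whenever $\pi$ is atomic and*

$$\pi\ge\pi_0+\pi_1,\qquad|\pi|\le1,\qquad|\pi-\pi_0-\pi_1|\le m^{-2},\tag{22}$$

*inequality (10) holds under $\rho^\pi$, with confidence $1-\delta_m$, for all $\lambda>0$ and all minimizers of (9).*

*Proof.* Constants may depend on $K,\nu,\pi_0,w$. They do not depend on $\Omega_m$, on $\pi$, or on the number $\kappa\in(0,1)$ that is fixed in Step 4. Put
$$J=m^{s/(4+s)},\qquad\varepsilon=\sqrt{J/m}=J^{-2/s}=m^{-2/(4+s)}.$$

*Step 1: the candidates.* By Lemma 8, the unit ball of $\mathcal H_K$ contains an $(\eta,D)$-packing $T_0$ for $\nu$ with $\lceil e^{2J}\rceil$ elements and $\eta\sim J^{-1/s}$. By the first assertion of Lemma 9, there is an empirical measure $\nu'$ on $n\sim J$ points for which $T_0$ is $\eta/2$-separated.

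Let $L':L^2(\nu')\to\mathcal H_K$ be the integral operator for $\nu'$. It is the adjoint of the restriction map. Fix $h_0\in T_0$, and put
$$g_h=\frac{h-h_0}{D\eta},\qquad u_h=L'g_h\qquad(h\in T_0).$$
Then $|g_h|\le1$. For a difference $v=h-h'$ of distinct elements,

$$\|v\|_{\nu'}^4=\langle L'v,v\rangle_K^2\le4\|L'v\|_K^2=4\langle L'v,v\rangle_{\nu'}\le4\|L'v\|_{\nu'}\|v\|_{\nu'}.$$

So $\|L'v\|_{\nu'}\ge\eta^3/32$, and $\|u_h-u_{h'}\|_{\nu'}\ge c\varepsilon$.

The operator $L'$ and its adjoint map the unit balls onto isometric ellipsoids. By (3), the $u_h$ are therefore covered by at most $e^{J/2}$ balls of $\mathcal H_K$ of radius $CJ^{-1/s}$. By (3) again, each of these is covered by at most $e^{J/2}$ uniform balls of radius $CJ^{-2/s}$. Hence there is $T\subset T_0$ with $\lceil e^J\rceil$ elements such that

$$c\varepsilon\le\|u_h-u_{h'}\|_{\nu'}\le\|u_h-u_{h'}\|_\infty\le C\varepsilon\qquad\text{for distinct }h,h'\in T.\tag{23}$$

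For $h\in T$, put
$$\pi_h=\tfrac w3(2+\kappa g_h)\nu',\qquad F_h=f_{\pi_0+\pi_h}.$$
Then $F_h-F_{h'}=\frac{w\kappa}3(u_h-u_{h'})$.

*Step 2: the choice of target.* Let $\bar\nu=\pi_0+\nu'$, and put
$$\mathcal V_h=\{f:\|f-F_h\|_{\bar\nu}\le\kappa^2\varepsilon\},\qquad\omega_h=\inf_{\mathcal V_h}\Omega_m.$$
Choose $h^*\in T$ with the largest $\omega_h$, and set $\pi_1=\pi_{h^*}$.

Let $\pi$ satisfy (22), and let $\rho=\rho^\pi$. Then
$$\rho_X\ge c\bar\nu,\qquad\|f_\rho-F_{h^*}\|_\infty\le k_1m^{-2}.$$
By (23), the set $\{F_h:h\in T\}$ is a $(c\kappa\varepsilon,C)$-packing for $\rho_X$.

*Step 3: three events.* Each of the following has probability tending to one, uniformly in $\Omega_m$ and $\pi$.

(a) $\|u\|_m\le C\|u\|_{\bar\nu}$ for every function $u$. Indeed, all inputs lie in the support of $\bar\nu$ with probability $1-O(1/m)$. For large $m$, this support has $O(J)$ points, each with $\bar\nu(\{x\})\ge1/n$ and $\rho_X(\{x\})\le C\bar\nu(\{x\})$. Since $m/n\ge\sqrt m$, Chernoff's bound controls all the counts at once.

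(b) $|\langle\xi,u\rangle_m|\le C\varepsilon\|u\|_m$ for every function $u$. Indeed, when all inputs lie in that support, the vectors $(u(x_i))_i$ form a subspace of dimension $O(J)$. The squared Euclidean norm of the projection of the sign vector $\xi$ onto this subspace has mean $O(J)$ and variance $O(J)$. Chebyshev's inequality applies.

(c) Some $h\in T$ satisfies $\langle\xi,F_h-F_{h^*}\rangle_m\ge c_2\kappa\varepsilon^2$, for a constant $c_2>0$. This is Lemma 9 for symmetric noise.

*Step 4: comparison.* Assume (a)–(c), and take $h$ from (c). Let $f\in\mathcal V_{h^*}$ and $f'\in\mathcal V_h$. For large $m$,
$$\|f'-f_\rho\|_m\le C\kappa\varepsilon,\qquad\langle\xi,f'-f\rangle_m\ge c_2\kappa\varepsilon^2-C\kappa^2\varepsilon^2.$$
Consequently, once $\kappa$ is fixed small enough,

$$\|y-f'\|_m^2-\|y-f\|_m^2\le\|f'-f_\rho\|_m^2-2\langle\xi,f'-f\rangle_m\le-c_2\kappa\varepsilon^2.\tag{24}$$

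Suppose that some $f\in\mathcal V_{h^*}$ minimizes (9) for some $\lambda>0$. Then $\omega_h\le\omega_{h^*}\le\Omega_m(f)<\infty$. So there is $f'\in\mathcal V_h$ with $\lambda\Omega_m(f')<\lambda\Omega_m(f)+c_2\kappa\varepsilon^2$. By (24), $f'$ has a smaller objective than $f$, a contradiction.

Every minimizer therefore lies outside $\mathcal V_{h^*}$. By Step 2, its error in $L^2(\rho_X)$ is at least $c\kappa^2\varepsilon-k_1m^{-2}$. This proves (10). ∎

*Proof of Theorem 4.* For (i), apply Proposition 12 with $\pi_0=0$, $w=1$ and $\pi=\pi_1$.

For (ii), start from $\pi^{(0)}=0$ and $w_1=1/2$. At stage $j$, apply the proposition with $\pi_0=\pi^{(j-1)}$ and $w=w_j$. Choose $m_j$, larger than all earlier sample sizes, so that the proposition applies, $\delta_{m_j}\le1/j$, and its constant $c$ is at least $a_{m_j}$. With the resulting $\pi_1$, put
$$\pi^{(j)}=\pi^{(j-1)}+\pi_1,\qquad w_{j+1}=\tfrac12\min(w_j,m_j^{-2}).$$
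The limit $\pi$ is atomic, has mass at most one, and satisfies $|\pi-\pi^{(j)}|\le2w_{j+1}\le m_j^{-2}$. So (22) holds at every stage, and $\rho^\pi$ has the required property along $(m_j)$. ∎
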